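\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Recovering spheres and Gaussian components from non-identifiable Dirichlet process mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Fisher-Gaussian mixtures describe data as noisy spheres, and it is tempting to read the fitted spheres as clusters. The likelihood does not justify this. A density generated by a few spheres is also, exactly, a mixture of tiny spheres, none of which is a true one. We show that a Dirichlet process prior resolves the ambiguity. The concentration parameter is fixed and locations have Gaussian priors. The truth consists of finitely many, possibly intersecting, spheres with Gaussian noise of fixed unknown variance. Under the original Fisher-Gaussian prior, the posterior consistently recovers the spheres, their weights and the noise variance at every finite mixture of Fisher-Gaussian kernels. More holds for any prior on the densities within spheres, parametric or not, and almost every choice of true weights and of true within-sphere densities from that prior. One atom then settles on each true sphere, the centers, radii and noise variance contract at rate $n^{-1/2+o(1)}$, and the other atoms together weigh $n^{-1/2+o(1)}$. The same method applies to the standard mixture of Gaussians with component-specific covariances and a normal-inverse Wishart base measure, which is also non-identifiable. Its posterior recovers every finite Gaussian mixture at rate $n^{-1/2+o(1)}$.

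\section{Introduction}

Mixture models are used both to estimate a density and to split the data into groups with a known form. Mukhopadhyay, Li and Dunson (2019), henceforth MLD, introduced the Fisher-Gaussian (FG) kernel for groups that are curved. An FG variable is a von Mises-Fisher (vMF) point on a sphere plus Gaussian noise. They place a Dirichlet process (DP) prior on the spheres and a mixture of vMF laws on each sphere. They prove that the prior has large Kullback-Leibler support, and they argue that, unlike latent variable models, the mixture yields interpretable clusters.

Consider their example of five noisy Olympic rings. One would like the posterior to contain five spheres, located at the five rings. Consistency for the density says nothing about this. The same density is obtained by strewing tiny spheres along the rings and slightly lowering the noise variance, and the DP has this second description in its support. The difficulty is not confined to curved kernels. In the DP mixture of Gaussians of Escobar and West (1995), each component has its own variance, and any Gaussian is a mixture of narrower ones.

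The usual theory for mixing measures bounds a distance between them by a function of the distance between densities. Nguyen (2013) developed this approach for DP location mixtures, and Bariletto et al.\ (2026) treat a shared unknown scale. Such inequalities cannot hold when two mixing measures give the same density. One remedy is to restrict the support of the mixing measure until it becomes identifiable, as Nguyen and Nguyen (2026) do for location-scale Gaussians. Another is to use finite mixtures (Rousseau and Mengersen, 2011; Guha, Ho and Nguyen, 2021), although overfitted location-scale Gaussian mixtures can be very slow (Ho and Nguyen, 2016). Ascolani (2026) studies concentration and adaptation of the mixing measure under a DP prior, and we claim no priority for identifiable kernels. For the FG model, Berenfeld, Rosa and Rousseau (2022) take up the related question of density rates near manifolds, using Gaussian kernels. We know of no earlier recovery theorem for the mixing measure under either of the two non-identifiable priors above.

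We prove that these posteriors choose the sparse description without any change to the priors. The reason is that a description with many sizable atoms needs many coincidences among their locations, and each coincidence costs a power of $n$. Theorem 1 makes this precise for any kernel with a Gaussian prior on its location, at any truth that has all moments and whose Kullback-Leibler neighborhoods have polynomial prior mass. Theorem 2 deduces consistency for the spheres, in particular at every finite FG mixture. Theorem 3 gives one atom per sphere and nearly parametric rates, for almost every choice of weights and within-sphere laws. Theorem 4 gives the corresponding result at every finite Gaussian mixture.

Several ingredients are borrowed. Comparing prior volumes to empty superfluous components is the idea of Rousseau and Mengersen (2011). The passage from prior to posterior probabilities goes back to Barron (1988), and averaging over the truth to Doob (1949). Moment polynomials corrected for Gaussian noise appear in Lindsay (1989) and, for algebraic supports, in Gonz\'alez-Sanz et al.\ (2025). The algebraic step for Gaussian mixtures follows Belkin and Sinha (2015).

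Section 2 exhibits the non-identifiability. Section 3 specifies the priors, Section 4 states the results, and Section 5 discusses their limits. The Appendix contains the proofs.

\section{Non-identifiability of the Fisher-Gaussian kernel}

Let $c\in\RR^d$, $r>0$, $\sigma>0$, and let $\nu$ be a probability measure on the unit sphere. Write $\psi_\sigma(\cdot\mid c,r,\nu)$ for the density of $c+ry+\sigma\varepsilon$, where $y\sim\nu$ and $\varepsilon\sim N(0,I)$ are independent. This is the FG kernel when $\nu$ is a vMF law, which includes the uniform law. We consider mixtures
\begin{equation}\label{fg}
f=\sum_{l\ge1}\lambda_l\,\psi_\sigma(\cdot\mid c_l,r_l,\nu_l).
\end{equation}

\begin{lemma}\label{nonid}
Let $f_0$ be the density of $z+\sigma_0\varepsilon$, where $z\sim\mu^0$ is independent of $\varepsilon$. Let $0<s<\sigma_0$, let $\sigma^2=\sigma_0^2-s^2$, and let $\chi_s$ be the law of $s|\varepsilon|$. Then
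\[
f_0=\iint\psi_\sigma(\cdot\mid c,r,\mathrm{uniform})\,\mu^0(dc)\,\chi_s(dr).
\]
\end{lemma}

To see this, split the noise into independent parts of variances $s^2$ and $\sigma^2$, and write the first part in polar coordinates. When $\mu^0$ lives on the Olympic rings and $s$ is small, the new spheres are tiny and are centered on the rings. No sample, however large, distinguishes the two descriptions by likelihood.

\section{Mixtures with a Location Parameter}

Fix $\alpha>0$. Let $V_l$ be independent $\mathrm{Beta}(1,\alpha)$ variables, and put
\[
R_l=\prod_{i\le l}(1-V_i),\qquad R_0=1,\qquad \lambda_l=V_lR_{l-1}.
\]
These are the DP weights (Sethuraman, 1994), and $R_J$ is the mass left after $J$ of them. The atoms $(c_l,\vartheta_l)$ are i.i.d.\ from a base measure $G_0$. There may also be a shared parameter $\sigma$. Weights, atoms and $\sigma$ are independent. Observation $i$ picks atom $s_i=l$ with probability $\lambda_l$, and
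\begin{equation}\label{gen}
x_i=c_{s_i}+\xi_i,
\end{equation}
where the $\xi_i$ are conditionally independent, with a density that depends only on $(\vartheta_{s_i},\sigma)$. We write $\Pi$ for the prior and $\Pi(\cdot\mid x^n)$ for the posterior given $x_1,\dots,x_n$.

\subsection{Prior Specifications}

In the \emph{FG model}, $d\ge2$ and $\vartheta=(r,\nu)$. As in MLD, $c$ is Gaussian, $r$ is a Gaussian truncated to $(0,\infty)$, and $\sigma^2$ is inverse-gamma. The law $\nu$ is drawn from an \emph{inner prior} $\cN$, and $c,r,\nu$ are independent. We allow $\cN$ to be any distribution on probability measures that have a density on the unit sphere. MLD use a mixture of $M$ vMF laws with Dirichlet weights and a conjugate prior on the vMF parameters. A DP mixture of vMF laws is a nonparametric alternative.

In the \emph{Gaussian model}, $d\ge1$, $\vartheta=\Sigma$ and $\xi_i\sim N(0,\Sigma_{s_i})$, with no shared parameter. Under $G_0$, $\Sigma$ is inverse Wishart. Given $\Sigma$, the location $c$ is Gaussian with a fixed mean, and its covariance is either fixed and positive definite or a fixed positive multiple of $\Sigma$.

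In both models the hyperparameters are arbitrary and do not depend on $n$.

\section{Asymptotic Properties}

The data are i.i.d.\ from a density $f_0$. We use the following assumptions.
\begin{enumerate}[A.]
\item Under $G_0$, $c\mid\vartheta\sim N(\bar c,B(\vartheta))$, and $E(|c|^{a_1}+\|B^{-1}\|^{a_1})<\infty$ for some $a_1>0$.
\item $f_0=\sum_{k=1}^K\lambda^0_k\,\psi_{\sigma_0}(\cdot\mid c^0_k,r^0_k,\nu^0_k)$, with $\sigma_0,\lambda_k^0,r_k^0>0$ and distinct pairs $(c_k^0,r_k^0)$. The spheres may intersect.
\item Each $\nu^0_k$ is a finite mixture of vMF laws. For every vMF law $\nu_*$ there is $C$ such that $\cN\{\nu:\nu\ge(1-\delta)\nu_*\}\ge\delta^C$ for all small $\delta$.
\end{enumerate}
Both models satisfy A. The condition on $\cN$ in C holds for the prior of MLD with any $M\ge1$, and for its DP version. It is enough that the first inner weight be within $\delta/2$ of one and the first vMF parameter within a small multiple of $\delta$ of that of $\nu_*$.

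The first result assumes no form of identifiability.

\begin{theorem}\label{t1}
Consider model (\ref{gen}) under A. Suppose that $f_0$ has moments of all orders, and that $\Pi\{f:KL(f_0,f)\le\delta\}\ge\delta^{a}$ for some $a$ and all small $\delta$. Then for every $\kappa\in(0,1/2)$ there is a fixed $J$ such that
\[
\Pi\big(R_J>n^{-1/2+\kappa}\mid x^n\big)\to0\quad\text{in probability}.
\]
\end{theorem}

Thus, up to a mass of $n^{-1/2+\kappa}$, a posterior draw is a mixture with a bounded number of components. This excludes descriptions like the one in Lemma \ref{nonid}.

For the FG model, let $\Gamma$ be the joint law of $(c_l,r_l,c_l+r_ly)$ when $l$ is drawn with probability $\lambda_l$ and $y\sim\nu_l$. It records the spheres, their weights and the law on each of them. Let $\Gamma_0$ be its true counterpart, and let $d_{BL}$ be the bounded Lipschitz distance. Under B, the phrase \emph{for almost every $(\lambda^0,\nu^0)$} means the following. The spheres and $\sigma_0$ are fixed and arbitrary, and the exceptional set is null when $\lambda^0$ is uniform on the simplex and the $\nu^0_k$ are independent draws from $\cN$.

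\begin{theorem}\label{t2}
In the FG model under B, for every $\epsilon>0$,
\[
\Pi\big\{d_{BL}(\Gamma,\Gamma_0)+|\sigma-\sigma_0|>\epsilon\mid x^n\big\}\to0\quad\text{almost surely}.
\]
This holds whenever C holds. For an arbitrary inner prior, it holds for almost every $(\lambda^0,\nu^0)$.
\end{theorem}

Theorem \ref{t2} covers uniform Olympic rings under the exact prior of MLD. It allows several atoms to share a ring. The next result shows that for typical truths they do not.

\begin{theorem}\label{t3}
In the FG model under B, with an arbitrary inner prior, the following holds for almost every $(\lambda^0,\nu^0)$ and every $\kappa\in(0,1/2)$. Almost surely, the posterior probability tends to one that the $K$ heaviest atoms can be labeled $l_1,\dots,l_K$ so that
\[
\max_k\big(|c_{l_k}-c_k^0|+|r_{l_k}-r_k^0|\big)+|\sigma^2-\sigma_0^2|\le n^{-1/2+\kappa}
\]
and
\begin{equation}\label{left}
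n^{-1/2-\kappa}\le1-\sum_{k=1}^K\lambda_{l_k}\le n^{-1/2+\kappa}.
\end{equation}
\end{theorem}

\begin{theorem}\label{t4}
In the Gaussian model, let $f_0=\sum_{k=1}^K\lambda_k^0N(c_k^0,\Sigma_k^0)$, with positive weights and distinct nonsingular components. Let $\kappa\in(0,1/2)$. Then the posterior probability tends to one, in probability, that the $K$ heaviest atoms can be labeled so that (\ref{left}) holds and
\[
\max_k\big(|\lambda_{l_k}-\lambda_k^0|+|c_{l_k}-c_k^0|+\|\Sigma_{l_k}-\Sigma_k^0\|\big)\le n^{-1/2+\kappa}.
\]
\end{theorem}

\begin{remark}
These results agree with the inconsistency of the number of occupied clusters (Miller and Harrison, 2014). By (\ref{left}), extra atoms persist, but their total weight is $n^{-1/2+o(1)}$.
\end{remark}

\begin{remark}
Theorem \ref{t3} needs some restriction on $\nu^0$. Take the prior of MLD, and let one sphere carry $M+1$ distinct vMF laws. An absolutely continuous weak limit of $M$-component vMF mixtures has at most $M$ components, and distinct vMF densities are linearly independent. By Theorem \ref{t2}, at least two atoms must therefore share that sphere.
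\end{remark}

\section{Discussion}

The spheres in an FG mixture are not functions of the density, yet in the settings above the posterior finds them. The same is true of the components of the standard Gaussian mixture. The prior makes the selection, through the improbability of coincidences among atom locations.

The results assume a well-specified model, fixed $\alpha$, and a truth that does not change with $n$. They concern the exact posterior and say nothing about the mixing of a sampler. In the FG model we prove consistency, but no rate, for the weights of the spheres. We do not know whether Theorem \ref{t3} holds for uniform rings under the prior of MLD, or whether a nonparametric inner prior gives Theorem \ref{t2} at every smooth positive within-sphere density. Removing the factor $n^\kappa$ is another open problem.

\section{Appendix}

\subsection*{Notation and standard facts}

Let $\PP$ be the joint law of the parameters, allocations and data under the prior, and let $m_n$ be the resulting density of $x^n$. Let $\QQ$ be the actual law of the data, with densities $g_n$. For the almost-every statements, $\QQ$ first draws $(\lambda^0,\nu^0)$ and then samples from $f_0$. A $\QQ$-almost sure conclusion then gives the stated one by Fubini's theorem.

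For any event $E$ involving the parameters, the allocations and $x^n$, Bayes' formula gives
\begin{equation}\label{transfer}
E_\QQ\{\Pi(E\mid x^n)\,m_n/g_n\}\le\PP(E).
\end{equation}
Suppose that $m_n/g_n\ge n^{-a}$ for all large $n$, almost surely. Then events with $\PP(E_n)=O(n^{-a-2})$ have posterior probability tending to zero almost surely. The same holds in probability if the lower bound holds with probability tending to one.

We write $s\lesssim t$ for $s\le C(\log n)^Ct$. Constants may change from line to line. For a polynomial $H$, let $\|H\|$ be its largest absolute coefficient, and $[H]$ the largest among its non-constant terms. We use four facts.

\emph{Sublevel sets} (Carbery and Wright, 2001). Let $Z$ be standard normal, or uniform on a centered ball of radius at least one. For nonzero $H$ of degree at most $D$,
\begin{equation}\label{cw}
\Pr\{|H(Z)|\le t\|H\|\}\le C_{D,d}\,t^{1/D}.
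\end{equation}

\emph{Triangular operators.} Call an operator on polynomials of degree at most $D$ triangular if it equals $I+T$, where $T$ lowers the degree and kills constants. Its inverse is $\sum_{i\le D}(-T)^i$, so
\begin{equation}\label{tri}
[H]\le C(1+\|T\|)^D\,[(I+T)H].
\end{equation}
Averages of translations are triangular. So is $\cH_t=e^{t\Delta/2}$ for any real $t$. For $t\ge0$, $\cH_t$ is convolution with $N(0,tI)$.

\emph{Stick-breaking.} The vector $(\lambda_1,\dots,\lambda_J)$ has density
\begin{equation}\label{stick}
\alpha^JR_J^{\alpha-1}\big/\textstyle\prod_{l=1}^{J}R_{l-1}.
\end{equation}
Hence the pair $\big((\lambda_l/(1-R_J))_{l\le J},R_J\big)$ has density at least $R_J^{\alpha-1}/C$ on $R_J\le1/2$. Since $-\log R_J$ is gamma with shape $J$ and rate $\alpha$, we have $\PP(R_J\le t)\le Ct^\alpha\log^J(1/t)$ for $t\le1/2$. The atoms after the first $J$, with weights divided by $R_J$, form an independent $Q\sim DP(\alpha,G_0)$.

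\emph{Dirichlet means} (Cifarelli and Regazzini, 1990). If $\varphi\ge1$ and $\log\varphi$ is $G_0$-integrable, then
\begin{equation}\label{mk}
E\Big(\int\varphi\,dQ\Big)^{-\alpha}=\exp\Big(-\alpha\int\log\varphi\,dG_0\Big).
\end{equation}

\subsection*{Proof of Theorem \ref{t1}}

\begin{lemma}\label{anti}
Assume A. Let $a>0$ and $\kappa\in(0,1/2)$. Let $H_1,\dots,H_j$ be polynomials that are linearly independent modulo constants, with $j\ge2a/\kappa$, and let $S_n$ be the vector of their sample means. There are $\theta>0$, $J$ and $C$ such that, for all $v\in\RR^j$,
\[
\PP\Big(R_J>n^{-1/2+\kappa},\ \max_{i\le n}|x_i|\le n^\theta,\ |S_n-v|\le n^{-1/2+\kappa/4}\Big)\le Cn^{-a}.
\]
\end{lemma}

\begin{proof}
Let $D$ bound the degrees of the $H_i$. We first show that, for $Z$ standard normal and a real polynomial $P$ of degree at most $D$ with $[P]\ge1$,
\begin{equation}\label{osc}
|Ee^{\mathrm iP(Z)}|\le C[P]^{-1/(8D)}.
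\end{equation}
Choose a coordinate, say the first, whose partial derivative $P'$ has $\|P'\|\ge[P]$. Put $\tau=[P]^{3/4}$ and $\varphi=P'/(P'^2+\tau^2)$, so that $1=P'\varphi+\tau^2/(P'^2+\tau^2)$. Splitting at $|P'|=[P]^{7/8}$ and using (\ref{cw}), the last term has mean at most $C[P]^{-1/(8D)}$. Gaussian integration by parts gives
\[
|E(e^{\mathrm iP}P'\varphi)|\le E|Z_1\varphi|+E|\varphi'|\le C(\tau^{-1}+[P]\tau^{-2})\le C[P]^{-1/2}.
\]
This proves (\ref{osc}).

Put $\theta=\kappa/(12D^2)$. Call $l\le J$ irregular if $V_l<n^{-\theta}$, $|c_l|>n^\theta$ or $\|B(\vartheta_l)^{-1}\|>n^\theta$. These events are independent over $l$, and each has probability at most $Cn^{-\theta\min(a_1,1)}$. Choose $J>16Dj$ so large that more than $J/2$ of them occur with probability $O(n^{-a})$.

If $R_J>n^{-1/2+\kappa}$, each regular $l$ has $\lambda_l\ge n^{-1/2+\kappa-\theta}$. Outside an event of probability $Je^{-\sqrt n/8}$, its cluster then has size $n_l\ge n^{1/2+\kappa-\theta}/2$. Call $l$ usable if this bound on $n_l$ holds, $\|B(\vartheta_l)^{-1}\|\le n^\theta$, and $|\xi_i|\le2n^\theta$ whenever $s_i=l$. Up to probability $O(n^{-a})$, the event in the lemma implies that at least $J/2$ indices are usable.

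Condition on the weights, the $\vartheta_l$, $\sigma$, the $s_i$ and the $\xi_i$. This determines which indices are usable. The centers are $c_l=\bar c+B(\vartheta_l)^{1/2}Z_l$, with independent standard normal $Z_l$. For $t\in\RR^j$ put $H_t=\sum_it_iH_i$. Then $t'S_n=\sum_lP_{l,t}(Z_l)$, where
\[
P_{l,t}(z)=\frac1n\sum_{i:s_i=l}H_t\big(\bar c+B(\vartheta_l)^{1/2}z+\xi_i\big).
\]
For usable $l$, averaging over the translations $\bar c+\xi_i$ is a triangular operator of norm at most $Cn^{D\theta}$. By (\ref{tri}) and the bound on $B^{-1}$,
\[
[P_{l,t}]\ge h|t|,\qquad h=n^{-1/2+3\kappa/4}/C.
\]
By (\ref{osc}), the conditional characteristic function of $S_n$ is bounded by $C\min\{1,(h|t|)^{-J/(16D)}\}$. Its integral is at most $Ch^{-j}$, so $S_n$ has a conditional density bounded by $Ch^{-j}$. A ball of radius $n^{-1/2+\kappa/4}$ therefore has conditional probability at most $Cn^{-j\kappa/2}\le Cn^{-a}$.
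\end{proof}

To prove Theorem \ref{t1}, let $\tilde m_n$ be the marginal density under the prior conditioned on $KL(f_0,f)\le1/n$. Then $m_n\ge n^{-a}\tilde m_n$, and $KL(g_n,\tilde m_n)\le1$ by convexity. The negative part of $\log(g_n/\tilde m_n)$ has $\QQ$-mean at most one, so its positive part has mean at most two. Hence $m_n/g_n\ge n^{-a-1}$ with probability tending to one. Apply Lemma \ref{anti} with exponent $a+3$ to a set of monomials, with $v$ their means under $f_0$. The two conditions on the data hold with $\QQ$-probability tending to one, and (\ref{transfer}) completes the proof. \qed

\subsection*{Lower bounds for the marginal likelihood}

In the FG model, $\eta$ denotes the centers and radii of $K$ atoms together with $\sigma^2$, so its dimension is $p=K(d+1)+1$. In the Gaussian model, $\eta$ denotes the means and covariances of $K$ atoms together with $K-1$ of their weights, and $p$ is again its dimension. The true value is $\eta_0$.

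\begin{lemma}\label{evfg}
In the FG model under B and C, there is $a$ such that $m_n/g_n\ge n^{-a}$ for all large $n$, almost surely. In the almost-every setting, $m_n/g_n\ge n^{-(p+\alpha)/2}(\log n)^{-3}$ for all large $n$, $\QQ$-almost surely.
\end{lemma}

\begin{proof}
Let $N$ be a large power of two. We construct a probability measure $\Pi_N$ with $\Pi\ge\pi_N\Pi_N$, coupled with the truth so that
\begin{equation}\label{chi}
\int f_0^2/f\le1+C/N.
\end{equation}
We use repeatedly that $(s,t)\mapsto s^2/t$ is convex. In particular, let $\tilde f$ be obtained from $f_0$ by moving the centers, radii and noise variance by at most $N^{-1/2}$. Conditioning on the component and on $y$ reduces to two nearby Gaussians, and gives $\int f_0^2/\tilde f\le1+C/N$.

Under C, write $f_0$ as a finite mixture of FG kernels, and assign one of the first atoms to each kernel. Require its weight and its law $\nu_l$ to be at least $1-1/N$ times the true ones. Require its center and radius, and $\sigma^2$, to be within $1/N$ of the true ones. This event has prior probability $\pi_N\ge N^{-C}$. On it $f\ge(1-1/N)^2\tilde f$, which gives (\ref{chi}).

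In the almost-every setting, define $\Pi_N$ as follows. The first $K$ atoms have weights $(1-R)\lambda^0$ and inner laws $\nu^0$. The vector $\eta$ is uniform on the ball of radius $N^{-1/2}$ about $\eta_0$. The remainder $R=R_K$ has density proportional to $R^{\alpha-1}$ on $(0,N^{-1/2})$. The remaining DP $Q$ is conditioned on
\[
\int e^{C_1(|c|+r)^2}dQ\le C_2.
\]
For any $C_1$ this integral is almost surely finite, because the weights decay exponentially while $(|c_l|+r_l)^2=o(l)$. So the condition has positive probability for large $C_2$. By (\ref{stick}), we may take $\pi_N=N^{-(p+\alpha)/2}/C$.

Here $f=(1-R)\tilde f+Rf_Q$, where $f_Q$ is the mixture density under $Q$. Uniformly in $(\lambda^0,\nu^0)$, $\tilde f(x)\ge e^{-(|x|+C)^2/(2\sigma^2)}/C$. Jensen's inequality then gives $\int f_Q^2/\tilde f\le C$, if $C_1$ is large enough. Consequently
\[
\int\frac{(f-f_0)^2}f\le4\int\frac{(\tilde f-f_0)^2}{\tilde f}+4R^2\int\frac{(f_Q-\tilde f)^2}{\tilde f}\le\frac CN,
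\]
which is (\ref{chi}).

In both cases let $\tilde m_n$ be the marginal density under $\Pi_N$. By convexity, $E_\QQ(g_N/\tilde m_N)\le(1+C/N)^N\le e^C$. The ratio $g_n/\tilde m_n$, $n\le N$, is the reciprocal of a positive $\QQ$-martingale, and so is a submartingale. Its maximum exceeds $\log^2N$ with probability at most $C/\log^2N$. This is summable over powers of two, and $m_n\ge\pi_N\tilde m_n$.
\end{proof}

In the Gaussian model, wide atoms can be detected at weights far below $n^{-1/2}$, and this changes the exponent. Write $\theta=(c,\Sigma)$, and $\psi_\theta$ for the Gaussian density. Put
\begin{gather*}
\omega(x)=\min_k\tfrac12x'(\Sigma_k^0)^{-1}x,\qquad T_n=\{\omega\le\log n+(\log n)^{2/3}\},\\
\Lambda_n(t)=\exp\Big[-\alpha\int\log\{t+n\psi_\theta(T_n^c)\}\,G_0(d\theta)\Big].
\end{gather*}

\begin{lemma}\label{evg}
In the setting of Theorem \ref{t4}, with probability tending to one, all observations lie in $T_n$ and
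\[
m_n/g_n\ge n^{-p/2-o(1)}\Lambda_n(n^{1/2})\ge n^{-C}.
\]
Moreover, there is $\gamma_0>0$ such that, for fixed $\kappa\in(0,1/2)$,
\begin{equation}\label{lam}
\Lambda_n(n^{1/2-\kappa})\le n^{\alpha\kappa}\Lambda_n(n^{1/2}),\qquad
\Lambda_n(n^{1/2+\kappa})\le n^{-\gamma_0\kappa+o(1)}\Lambda_n(n^{1/2}).
\end{equation}
\end{lemma}

\begin{proof}
We have $\log f_0=-\omega+O(1+|x|)$. Let $f_\eta$ be the $K$-component mixture with parameter $\eta$. If $|\eta-\eta_0|\le n^{-1/2}$, then $f_\eta(T_n^c)=o(1/n)$, and $|f_\eta/f_0-1|\le Cn^{-1/2}(1+|x|^2)$ on $T_n$. Taking $\eta=\eta_0$ gives the claim about the observations.

For fixed $\theta$, let $\beta=\min_{x\ne0}x'\Sigma^{-1}x/\{2\omega(x)\}$. Both functions in this ratio are homogeneous of degree two, so
\begin{equation}\label{beta}
\psi_\theta(T_n^c)=n^{-\beta+o(1)},\qquad\int_{T_n}\psi_\theta^2/f_0\le n^{(1-2\beta)_++o(1)}.
\end{equation}
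The lower bound in the first relation comes from a unit ball just outside $T_n$ in a minimizing direction. The first inequality in (\ref{lam}) is immediate from the definition. The second follows from (\ref{beta}) and Fatou's lemma, with $\gamma_0=\alpha G_0(\beta>1/2)>0$.

Define
\[
\varrho_n(\theta)=n^{1/2}+n\psi_\theta(T_n^c)+\Big(n\int_{T_n}\psi_\theta^2/f_0\Big)^{1/2}.
\]
By (\ref{beta}), $(\log n)^{-1}\log[\varrho_n/\{n^{1/2}+n\psi_\theta(T_n^c)\}]\to0$ for each $\theta$. This quantity lies between zero and $C(1+\log_+\|\Sigma^{-1}\|)$, which is integrable. Hence
\[
\exp\Big(-\alpha\int\log\varrho_n\,dG_0\Big)=n^{-o(1)}\Lambda_n(n^{1/2}).
\]

Write $f=(1-R)f_\eta+Rf_Q$ with $R=R_K$. Consider the event $|\eta-\eta_0|\le n^{-1/2}$, $R\int\varrho_n\,dQ\le1$. By (\ref{stick}) and (\ref{mk}), its prior probability is at least
\[
C^{-1}n^{-p/2}E\Big(\int\varrho_n\,dQ\Big)^{-\alpha}=n^{-p/2-o(1)}\Lambda_n(n^{1/2}).
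\]
On this event $R\le n^{-1/2}$, $f(T_n^c)\le2/n$, and $f\ge f_0/2$ on $T_n$. Minkowski's inequality gives $R^2\int_{T_n}f_Q^2/f_0\le1/n$. Therefore
\[
\int_{T_n}\frac{f_0^2}f=\int_{T_n}\Big\{\frac{(f-f_0)^2}f+2f_0-f\Big\}\le1+\frac Cn.
\]
Let $\tilde m_n$ be the marginal density under the prior conditioned on this event. Jensen's inequality gives $E_\QQ\{1(x^n\in T_n^n)\,g_n/\tilde m_n\}\le e^C$, and Markov's inequality gives the bound on $m_n/g_n$. Finally, $\Lambda_n(n^{1/2})\ge(2n)^{-\alpha}$.
\end{proof}

\subsection*{Reduction to finitely many atoms}

From now on, a property holds \emph{a posteriori} if its posterior probability tends to one. This is meant almost surely in the FG model and in probability in the Gaussian model. Let $\psi_l$ be the kernel of atom $l$.

\begin{lemma}\label{fin}
In the settings of Theorems \ref{t2}--\ref{t4}, fix $\kappa\in(0,1/2)$. For every sufficiently large fixed $J$, and every $D$, the following holds a posteriori. There is $\cL\subset\{1,\dots,J\}$, equal to the whole set in the FG model, such that:
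\begin{enumerate}[a.]
\item $R_J\le n^{-1/2+\kappa}$ and $\sum_{l\notin\cL}\lambda_l\le2n^{-1/2+\kappa}$;
\item for $l\in\cL$, the quantities $|c_l|,r_l,\sigma^2$, respectively $|c_l|,\|\Sigma_l\|,\|\Sigma_l^{-1}\|$, are at most $\log^3n$;
\item the moments of order at most $D$ of $\sum_{l\in\cL}\lambda_l\psi_l$ differ from those of $f_0$ by $\lesssim n^{-1/2+\kappa}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Almost surely under $\QQ$, for large $n$, $\max_i|x_i|\le\log n$ and each sample moment is within $n^{-1/2}\log n$ of the moment of $f_0$. By Lemmas \ref{evfg} and \ref{evg} and (\ref{transfer}), we may discard any event whose $\PP$-probability is below a sufficiently large fixed power of $1/n$.

The bound on $R_J$ follows from Lemma \ref{anti}. In the Gaussian model, use monomials. In the FG model, put
\[
q_k(x)=|x-c_k^0|^2-(r_k^0)^2,\qquad q=\prod_kq_k,\qquad q_{-k}=q/q_k.
\]
Use the polynomials $\cH_{-\sigma_0^2}(qP)$, with $P$ ranging over enough monomials. Their means under $f_0$ vanish, so $v=0$ does not depend on $(\lambda^0,\nu^0)$.

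For $l\le J$, the bounds on $|c_l|$ and $r_l$ in the FG model, and on $\|\Sigma_l^{-1}\|$ in the Gaussian model, fail with superpolynomially small prior probability. If $\sigma^2>\log^3n$, each observation leaves the ball of radius $\log n$ with probability at least $1/2$, so this case can be discarded. In the Gaussian model, let $\cL$ consist of the $l\le J$ with $|c_l|,\|\Sigma_l\|\le\log^3n$. Every other $l\le J$ puts half its mass outside that ball. If these atoms weigh more than $n^{-1/2}$ in total, all observations stay in the ball with probability at most $e^{-\sqrt n/2}$. This proves a and b.

Given parameters satisfying a and b, at most $4n^{1/2+\kappa}$ observations have $s_i\notin\cL$, except with exponentially small probability. When $\max_i|x_i|\le\log n$, they contribute $\lesssim n^{-1/2+\kappa}$ to each sample moment. For a monomial $H$, every fixed moment of $H(x_i)1(s_i\in\cL)$ is $\lesssim1$. By Rosenthal's inequality, its sample mean is within $n^{-1/2+\kappa}$ of its expectation, except with superpolynomially small probability. This proves c.
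\end{proof}

\subsection*{Proof of Theorem \ref{t2}}

Apply Lemma \ref{fin} with $\kappa=1/4$ and some $J=J_0\ge K$. Let $\mu_l$ be the law of $c_l+r_ly$ for $y\sim\nu_l$, and put $\mu=\sum_{l\le J}\lambda_l\mu_l$. Let $\mu^0$ be the true law of the noise-free point, and let $u=\sigma^2-\sigma_0^2$. For $H$ of fixed degree with $\|H\|\lesssim1$, apply part c to $\cH_{-\sigma_0^2}H$ and to $\cH_{-\sigma^2}H$. This gives
\begin{equation}\label{mom}
\Big|\int\cH_uH\,d\mu-\int H\,d\mu^0\Big|+\Big|\int H\,d\mu-\int\cH_{-u}H\,d\mu^0\Big|\lesssim n^{-1/4}.
\end{equation}

If $P$ has leading part $|x|^{2j}$ and $t\ge0$, Parseval's identity for Hermite polynomials gives
\[
\cH_t(P^2)=\sum_{\iota\in\mathbb N^d}\frac{t^{|\iota|}}{\iota!}(\partial^\iota\cH_tP)^2\ge t^{2j}.
\]
When $u\ge0$, take $H=q^2$ in the first term of (\ref{mom}). This yields $u^{2K}\lesssim n^{-1/4}$. When $u<0$, take $H=\prod_{l\le J_0}(|x-c_l|^2-r_l^2)^2$ in the second term. This yields $|u|^{2J_0}\lesssim n^{-1/4}$. Using (\ref{mom}) once more, each moment of $\mu$ tends to that of $\mu^0$, and
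\begin{equation}\label{poly}
|u|+\int q^2\,d\mu\lesssim n^{-1/(8J_0)}.
\end{equation}

Lemma \ref{fin} holds for every $D$, so we may let $D$ grow slowly with $n$. Take any sequence of parameter values satisfying its conclusions. Then $\mu\to\mu^0$ weakly, since $\mu^0$ has compact support. Pass to a subsequence along which $\lambda_l\to\bar\lambda_l$ for $l\le J_0$.

Suppose that $\bar\lambda_l>0$. Since $\lambda_l\mu_l\le\mu$, along a further subsequence $\mu_l\to\bar\mu_l$, with $\bar\lambda_l\bar\mu_l\le\mu^0$. We may also assume that $|x-c_l|^2-r_l^2$, divided by its norm, tends to a nonzero $\bar q$ in the span of $1$, the coordinates and $|x|^2$. Then $\bar q=0$ almost everywhere under $\bar\mu_l$. The $\nu_k^0$ have densities, so $\bar q$ vanishes on a set of positive area in some true sphere $k$. On that sphere $\bar q$ agrees with an affine function, which must be zero because $d\ge2$. Hence $\bar q$ is a multiple of $q_k$, and
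\begin{equation}\label{limit}
(c_l,r_l)\to(c_k^0,r_k^0),\qquad\nu_l\to\bar\nu_l\ \text{ with }\bar\nu_l\text{ absolutely continuous}.
\end{equation}

We have $\sum_l\bar\lambda_l\bar\mu_l=\mu^0$, and intersections of distinct true spheres are $\mu^0$-null. So the terms attached to sphere $k$ add up to the restriction of $\mu^0$ to that sphere. Thus $\Gamma\to\Gamma_0$ along the subsequence. Every subsequence has such a further subsequence, which together with (\ref{poly}) proves the theorem. \qed

\subsection*{The cost of an extra atom}

The next lemma shows that adjusting $K$ main atoms can hide another atom only if that atom has an atypical location.

\begin{lemma}\label{vol}
Let $\cI$ be a fixed space of polynomials of degree at most $D$, of dimension greater than $p$, containing no nonzero constant. For $\eta\in\RR^p$ and $c\in\RR^d$, define a linear functional on $\cI$ by
\[
\Phi(\eta,c)H=\Phi_0(\eta)H+w\,(\mathcal A_\eta H)(c).
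\]
Here $0\le w\le1$, $\mathcal A_\eta$ is triangular, and $\Phi_0$ and $\mathcal A_\eta$ are polynomial in $\eta$, with bounded degree and coefficients $\lesssim1$. Let $S$ be a set on which $|\eta|,|c|\lesssim1$, $\|\Phi\|\le\delta$, and
\begin{equation}\label{inj}
\|D_\eta\Phi\,\zeta\|\gtrsim|\zeta|\quad\text{for all }\zeta\in\RR^p.
\end{equation}
Fix $b>0$. For large $n$:
\begin{enumerate}[a.]
\item if $(\eta,c)\in S$, $\|\Phi(\eta',c)\|\le\delta$ and $|\eta-\eta'|\lesssim n^{-b}$, then $|\eta-\eta'|\lesssim\delta$;
\item if $\delta\le w\le n^{-b}$ and the projection of $S$ on $\eta$ has diameter $\lesssim n^{-b}$, then its projection on $c$ has Lebesgue measure $\lesssim(\delta/w+n^{-b})^{1/D}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part a follows from Taylor's formula and (\ref{inj}), since the quadratic term is $\lesssim n^{-b}|\eta-\eta'|$.

For part b, fix $(\eta_1,c_1)\in S$. Put $A=D_\eta\Phi(\eta_1,c_1)$ and $P_H=\mathcal A_{\eta_1}H$. Changing $c$ changes $D_\eta\Phi$ by $\lesssim w$. So for $(\eta,c)\in S$ and $\|H\|=1$,
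\[
\big|\{A(\eta-\eta_1)\}H+w\{P_H(c)-P_H(c_1)\}\big|\lesssim\delta+n^{-b}|\eta-\eta_1|.
\]
By (\ref{inj}), this first gives $|\eta-\eta_1|\lesssim w$. Since $\dim\cI>p$, some $H\in\cI$ with $\|H\|=1$ is annihilated by the whole range of $A$. For this $H$,
\[
|P_H(c)-P_H(c_1)|\lesssim\delta/w+n^{-b}.
\]
By (\ref{tri}), $[P_H]\gtrsim1$. Apply (\ref{cw}) on a ball of radius $\lesssim1$.
\end{proof}

\subsection*{Proof of Theorem \ref{t3}}

\noindent\emph{Choosing the main atoms.} A posteriori, for each $k$ there is $l=l_k\le J_0$ whose sphere is within any fixed distance of the $k$th true one, and such that
\begin{equation}\label{gram}
\lambda_l\int q_{-k}(c_l+r_ly)^2(v_0+v'y)^2\,\nu_l(dy)\ge\frac{v_0^2+|v|^2}{\log n}\quad\text{for all }(v_0,v).
\end{equation}
Indeed, along the subsequences in the proof of Theorem \ref{t2}, some atom with $\bar\lambda_l>0$ satisfies (\ref{limit}) for this $k$. For that atom, the quadratic form in (\ref{gram}) has a positive definite limit.

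We have $q_k(c+ry)=v_0+v'y$, with $v=2r(c-c_k^0)$ and $v_0=|c-c_k^0|^2+r^2-(r_k^0)^2$. Let $\eta$ refer to the atoms $l_1,\dots,l_K$. Then (\ref{poly}) and (\ref{gram}) give $|\eta-\eta_0|\lesssim n^{-1/(16J_0)}$. Fix $b=1/(20J_0)$.

\medskip\noindent\emph{A set that carries the posterior.} Let $\cI=\{qP:\deg P\le2K+p\}$, and let $D=4K+p$ be its largest degree. Put $\gamma=\min(\kappa/2,b)/D$. Now choose $\kappa'>0$ with
\[
\kappa'\le\kappa/4,\qquad2(p+\alpha)\kappa'<\min(\gamma,\alpha\kappa).
\]
Apply Lemma \ref{fin} a second time, with $\kappa'$ and some $J\ge J_0$. It is important that $b$ and $\gamma$ do not depend on this $J$. Let $\mu=\sum_{l\le J}\lambda_l\mu_l$, and let $\Phi H=\int\cH_uH\,d\mu$ for $H\in\cI$.

For $N$ a power of two, put $\delta=N^{-1/2+2\kappa'}$. Let $E_N$ be the set of parameters for which there are distinct $l_1,\dots,l_K\le J$ such that:
\begin{enumerate}[i.]
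\item $R_J\le\delta$, and $|c_l|,r_l,\sigma^2\le\log^3N$ for $l\le J$;
\item $|\eta-\eta_0|\le N^{-b}$, $\int q^2d\mu\le N^{-2b}$, and (\ref{gram}) holds for each $k$ with $N$ in place of $n$;
\item $\|\Phi\|\le\delta$.
\end{enumerate}
This set does not depend on $(\lambda^0,\nu^0)$. For $N/2<n\le N$, it holds a posteriori. Conditions i and iii follow from Lemma \ref{fin}, because $\mu^0$ annihilates $\cI$. Condition ii follows from the previous step and (\ref{poly}), since the atoms $J_0<l\le J$ add $\lesssim n^{-1/4}$ to $\int q^2d\mu$.

\medskip\noindent\emph{Showing that (\ref{inj}) holds on $E_N$.} Let $\zeta=((\dot c_k,\dot r_k)_k,\dot u)$. Up to an error $\lesssim N^{-b}|\zeta|\,\|H\|$,
\[
(D_\eta\Phi\,\zeta)H=\sum_k\lambda_{l_k}\int\nabla H(c_k^0+r_k^0y)'(\dot c_k+\dot r_ky)\,\nu_{l_k}(dy)+\frac{\dot u}2\int\Delta H\,d\mu.
\]
For $H=q^2$ the sum vanishes, and $\Delta H=2|\nabla q|^2+2q\Delta q$. On the $k$th true sphere $|\nabla q|^2=4(r_k^0)^2q_{-k}^2$, so $\int|\nabla q|^2d\mu\gtrsim1$ by ii. Also $|\int q\Delta q\,d\mu|\lesssim N^{-b}$ by the Cauchy-Schwarz inequality. Hence
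\[
|\dot u|\lesssim\|D_\eta\Phi\,\zeta\|+N^{-b}|\zeta|.
\]
Next take $H=q\,q_{-k}\{\dot r_k+\dot c_k'(x-c_k^0)/r_k^0\}$. Its gradient vanishes on the other true spheres, and the sum equals
\[
2r_k^0\lambda_{l_k}\int q_{-k}(c_k^0+r_k^0y)^2(\dot r_k+\dot c_k'y)^2\,\nu_{l_k}(dy)\gtrsim|\dot c_k|^2+\dot r_k^2.
\]
So $|\dot c_k|+|\dot r_k|$ obeys the same bound as $|\dot u|$, and (\ref{inj}) follows.

\medskip\noindent\emph{Excluding extra atoms.} Let $F_N\subset E_N$ be the set on which, for some admissible $l_1,\dots,l_K$, another index $*\le J$ has $\lambda_*\ge N^{-1/2+\kappa}$. There are boundedly many choices of indices, so fix one. Condition on all parameters except $\eta$ and $c_*$. The conditional density of $(\eta,c_*)$ is bounded, and $\Phi$ has the form in Lemma \ref{vol} with $w=\lambda_*$.

By part a of that lemma, for each $c_*$ the admissible $\eta$ have volume $\lesssim\delta^p$. The admissible $c_*$ have volume $\lesssim N^{-\gamma}$. When $\lambda_*\le N^{-b}$, this is part b. When $\lambda_*>N^{-b}$, condition ii gives $\int q^2d\mu_*\le N^{-b}$. The left side is a polynomial in $c_*$ with leading part $|c_*|^{4K}$, so (\ref{cw}) applies.

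Multiplying by $\PP(R_J\le\delta)\lesssim\delta^\alpha$, we obtain
\[
\Pi(F_N)\lesssim\delta^{p+\alpha}N^{-\gamma}.
\]
Similarly, part a alone shows that $F_N'=E_N\cap\{R_J\le2N^{-1/2-\kappa}\}$ has
\[
\Pi(F_N')\lesssim\delta^pN^{-\alpha/2-\alpha\kappa}.
\]
By the choice of $\kappa'$, $\Pi(F_N\cup F_N')\le N^{-(p+\alpha)/2-2\gamma'}$ for some $\gamma'>0$ and all large $N$.

For fixed $N$, the sequence $\Pi(F_N\cup F_N'\mid x^n)\,m_n/g_n$ is a nonnegative $\QQ$-martingale with mean $\Pi(F_N\cup F_N')$. Its supremum exceeds $N^{-(p+\alpha)/2-\gamma'}$ with probability at most $N^{-\gamma'}$, which is summable over powers of two. By Lemma \ref{evfg}, the complement of $F_N\cup F_N'$ holds a posteriori for $N/2<n\le N$.

\medskip\noindent\emph{Conclusion.} On $E_N\setminus(F_N\cup F_N')$, the mass outside the main atoms is at least $R_J\ge n^{-1/2-\kappa}$ and at most $Cn^{-1/2+\kappa}$. The main weights are $\gtrsim1$ by (\ref{gram}), so these are the $K$ heaviest atoms. At $\eta=\eta_0$ the main atoms contribute nothing to $\Phi$, so there $\|\Phi\|\lesssim n^{-1/2+\kappa}$. Lemma \ref{vol}a gives $|\eta-\eta_0|\lesssim n^{-1/2+\kappa}$. Letting $\kappa$ run through a sequence tending to zero absorbs the logarithms and proves the theorem. \qed

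\subsection*{Proof of Theorem \ref{t4}}

\noindent\emph{Choosing the main atoms.} Let $G=\sum_l\lambda_l\delta_{\theta_l}$ be the mixing measure, and $G^*$ the true one. Apply Lemma \ref{fin} with $\kappa=1/4$ and $J=J_0$.

Consider $J_0$-atom mixing measures of total mass at most one, with positive semidefinite covariances. Their parameters form a closed semialgebraic set, and the moments of the mixture are polynomials in these parameters. By Hilbert's basis theorem, agreement with $f_0$ in finitely many moments implies agreement in all. The mixing measure then equals $G^*$, because the functions $\exp(c't+t'\Sigma t/2)$ are linearly independent for distinct $(c,\Sigma)$.

We use the \L ojasiewicz inequality in the following form (Bochnak, Coste and Roy, 1998, Section 2.6). If $\varphi_1,\varphi_2$ are continuous semialgebraic functions on a closed semialgebraic set, and $\varphi_1=0$ implies $\varphi_2=0$, then $|\varphi_2(z)|^j\le C(1+|z|)^C|\varphi_1(z)|$ for some $j$ and $C$. Take $\varphi_1$ to be the largest of the finitely many moment differences, and $\varphi_2$ the distance $d_{BL}$ to $G^*$. The latter is semialgebraic because it is the value of a finite linear program. Lemma \ref{fin} now gives $b\in(0,1/8)$ such that, a posteriori,
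\[
d_{BL}(G,G^*)\le n^{-2b}.
\]
In particular, for each $k$ there is $l_k\le J_0$ with
\begin{equation}\label{main}
\lambda_{l_k}\ge\lambda_k^0/(2J_0),\qquad|\theta_{l_k}-\theta_k^0|\le n^{-b}.
\end{equation}

\medskip\noindent\emph{A set that carries the posterior.} The exponentials above remain linearly independent over the polynomials. So, for $D$ large, the moments of order at most $D$ of a $K$-component mixture have an injective derivative in $\eta$, uniformly under (\ref{main}) for large $n$. Here the sum of the $K$ weights is held fixed. Let $\cI$ be the polynomials of degree at most $D$ without constant term, with $D$ so large that also $\dim\cI>p$.

Put $\gamma=\min(\kappa/2,b)/D$. Choose $\kappa'\le\kappa/4$ with $2(p+\alpha)\kappa'<\min(\gamma,\gamma_0\kappa)$, and put $\delta=n^{-1/2+2\kappa'}$. Apply Lemma \ref{fin} with $\kappa'$ and some $J\ge J_0$, and define
\[
\Phi H=\sum_{l\in\cL}\lambda_l\int H\psi_l-\int Hf_0.
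\]
A posteriori, there are $\cL$ and $l_1,\dots,l_K\in\cL$ satisfying parts a and b of Lemma \ref{fin}, condition (\ref{main}), and
\[
\|\Phi\|\le\delta,\qquad d_{BL}\Big(\sum_{l\in\cL}\lambda_l\delta_{\theta_l},G^*\Big)\le2n^{-2b},\qquad R_J\ge n^{-C}.
\]
The last condition holds for large $C$ by (\ref{transfer}). Call this event $E_n$. It depends only on the first $J$ weights and atoms.

\medskip\noindent\emph{Excluding extra atoms.} Fix $\cL$, the main indices, and another index $*\le J$, and suppose that $\lambda_*\ge n^{-1/2+\kappa}$. Then $*\in\cL$. Hold fixed $R_J$, the non-main weights, and all non-main atom parameters except $c_*$.

Given $c_*$, the bound on $d_{BL}$ determines the main weights to within $Cn^{-b}$. If $\lambda_*\le n^{-b}$, it does so uniformly in $c_*$. Lemma \ref{vol}a shows that the admissible $\eta$ have volume $\lesssim\delta^p$ for each $c_*$. The admissible $c_*$ have volume $\lesssim n^{-\gamma}$. When $\lambda_*\le n^{-b}$, this is Lemma \ref{vol}b. Otherwise the bound on $d_{BL}$ puts $c_*$ within $Cn^{-b}$ of a true mean. The prior densities of the main atoms, and of $c_*$ given $\Sigma_*$, are $\lesssim1$ on $E_n$.

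It remains to integrate the weights against (\ref{stick}). Use as coordinates $K-1$ main weights, the non-main weights and $R=R_J$. For $l$ up to the last main index, $R_{l-1}$ is bounded below by (\ref{main}). For larger $l$, $R_{l-1}=\lambda_l+R_l$ involves no main weight, and $\int_0^1d\lambda_l/(\lambda_l+R_l)\le\log(2/R)\lesssim1$. Integrating in increasing order of $l$ leaves the measure $R^{\alpha-1}dR$, up to a factor $\lesssim1$.

Given the parameters, all observations lie in $T_n$ with probability at most $\exp\{-nR\int\psi_\theta(T_n^c)\,dQ\}$. By (\ref{mk}), for $t\ge1$,
\[
\int_0^{1/t}R^{\alpha-1}E\,e^{-nR\int\psi_\theta(T_n^c)dQ}\,dR\le C\,E\Big\{t+n\int\psi_\theta(T_n^c)\,dQ\Big\}^{-\alpha}=C\Lambda_n(t).
\]
Combining these bounds with (\ref{lam}) gives
\begin{align*}
\PP\big(E_n,\ \text{some }\lambda_*\ge n^{-1/2+\kappa},\ x^n\in T_n^n\big)&\lesssim\delta^p\,n^{2\alpha\kappa'-\gamma}\Lambda_n(n^{1/2}),\\
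\PP\big(E_n,\ R_J\le n^{-1/2-\kappa},\ x^n\in T_n^n\big)&\le\delta^p\,n^{-\gamma_0\kappa+o(1)}\Lambda_n(n^{1/2}).
\end{align*}
Both are smaller than $n^{-p/2}\Lambda_n(n^{1/2})$ by a power of $n$. By Lemma \ref{evg} and (\ref{transfer}), both events have posterior probability tending to zero.

So the mass outside the main atoms lies between $n^{-1/2-\kappa}$ and $Cn^{-1/2+\kappa}$, and the main atoms are the $K$ heaviest. The bound on $d_{BL}$ now puts $\eta$ within a negative power of $n$ of $\eta_0$. At $\eta_0$ we have $\|\Phi\|\lesssim n^{-1/2+\kappa}$, so Lemma \ref{vol}a gives $|\eta-\eta_0|\lesssim n^{-1/2+\kappa}$. The last main weight obeys the same bound because the weights sum to one. Since $\kappa$ is arbitrary, the theorem follows. \qed

\end{document}
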